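# Fitting Quantum Finite Automata to Amplitude Data Is ∃ℝ-Complete, Even with One Letter

Claude

*Autonomous unpublished manuscript*

## Abstract

A measure-once one-way quantum finite automaton (MO-1QFA) can be learned in polynomial time from an *amplitude distribution oracle*, which returns the state vector reached on any chosen word. We ask what happens when the learner receives such vectors but cannot choose the words. Given a sample of words labelled by rational unit vectors of dimension $n$, how many states does a consistent MO-1QFA need? The main results are: (1) Deciding whether $n$ states suffice is complete for the *existential theory of the reals* ($\exists\mathbb R$), already over a one-letter alphabet with all words written out in full. The hardness persists if $\kappa n$ states are allowed, for any $\kappa<2$, whereas with $n^2$ states the one-letter problem is a semidefinite program. (2) Over two letters, the problem stays $\exists\mathbb R$-hard if $n^C$ states are allowed, for any constant $C$. The proof of (1) also shows that low-rank completion of positive semidefinite Toeplitz matrices is $\exists\mathbb R$-complete.

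## 1. Introduction

*Learning finite automata* has an active form, in which the learner asks queries, and a passive form, in which it must fit given data. Their complexities differ sharply. Angluin [1] learned *deterministic finite automata* (DFA) in polynomial time from membership and equivalence queries. Gold [7] proved that finding a smallest DFA consistent with a sample is NP-hard, and in 1993 Pitt and Warmuth [14] showed that its size cannot be approximated within any polynomial unless P = NP. Tzeng [20] considered an oracle that reveals the state reached on a word, and proved that the consistency problem for DFA is NP-complete even for such data.

*Quantum finite automata* were introduced in a measure-once version (MO-1QFA) by Moore and Crutchfield [12] and in a measure-many version (MM-1QFA) by Kondacs and Watrous [11]. Qiu [15] gave learning algorithms for both, using the *amplitude distribution* (AD) oracle. Active learning of quantum automata was also studied by Chu [4]. To argue that the AD oracle is not too strong, Qiu states, by analogy with Tzeng's theorem, that the corresponding consistency problem for MO-1QFA is NP-complete. The quantum problem is not formally defined or analysed there.

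The closest hardness results concern matrix rank. Completing a partial matrix to a positive semidefinite matrix of low rank is NP-hard by work of Peeters [13]. Hardness of approximation was obtained by Hardt et al. [9] and by Chawin and Haviv [3]. In 2013, Schaefer [17] proved that realizing linkages in the plane is $\exists\mathbb R$-complete, and the same holds for general rank-constrained semidefinite programs [2]. In 2015, Stark [18] showed that minimizing the dimension of a quantum model with many unrelated states and measurements is NP-hard.

However, all these problems have many independent unknown vectors. An automaton over a fixed alphabet generates all its vectors from a few matrices. With one letter, the question becomes the following.

> Given snapshots $\varphi_t\in\mathbb C^n$ taken at irregular integer times $t$, is there a unitary matrix $U$ with $U^t\varphi_0=\varphi_t$ for all of them?

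For consecutive times this is linear algebra. For one-letter DFA it is easy at arbitrary times, since one can try all lengths of the tail and of the cycle. We prove that for MO-1QFA it is $\exists\mathbb R$-complete. Thus, in the formulation used here, the NP-hardness stated in [15] holds even for one letter, while membership in NP holds only if $\mathrm{NP}=\exists\mathbb R$. We know of no earlier hardness result for the one-letter problem or for positive semidefinite Toeplitz completion. For two letters we prove an $\exists\mathbb R$ analogue of the Pitt–Warmuth theorem.

Section 2 gives the definitions and the upper bounds. Section 3 treats one letter, and Section 4 treats two letters. Section 5 summarizes the results and lists what remains open.

## 2. Preliminaries on ∃ℝ and consistent QFA

### 2.1. Basics in the existential theory of the reals

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of a system of polynomial equations and inequalities with integer coefficients. It contains NP. Let $\mathbb T$ denote the unit circle in $\mathbb C$.

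**Theorem 1** (Schaefer [17]). *It is $\exists\mathbb R$-complete to decide whether the vertices of a graph can be placed in the plane so that every edge has length $1$. Vertices may coincide and may lie on edges.*

Orient the edges, and let the rows of $\Lambda$ be the signed incidence vectors of the fundamental cycles of a spanning forest. A family of edge vectors comes from a placement exactly when $\Lambda$ annihilates it. So the following problem is $\exists\mathbb R$-hard.

> **Phases.** Given $\Lambda=(\lambda_{ej})$ with $m\ge1$ columns and entries in $\{0,\pm1\}$, is there $\xi\in\mathbb T^m$ with $\Lambda\xi=0$?

### 2.2. Review of MO-1QFA and samples

An MO-1QFA with $N$ states has a unit initial vector $\psi_0\in\mathbb C^N$ and a unitary matrix $U(\sigma)$ for each letter $\sigma$. Accepting states play no role here. For $x=\sigma_1\cdots\sigma_k$, put $U(x)=U(\sigma_k)\cdots U(\sigma_1)$. The AD oracle returns $U(x)\psi_0$. We write $e_1,e_2,\dots$ for the standard basis.

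**Definition 1.** A *sample of dimension $n$* is a finite set $D$ of pairs $(x,\varphi_x)$. The words $x$ are distinct, include the empty word $\varepsilon$, and are written letter by letter. Each $\varphi_x$ is a unit vector in $\mathbb Q(\mathrm i)^n$. An MO-1QFA with $N\ge n$ states is *consistent* with $D$ if $U(x)\psi_0=\varphi_x$ for all pairs, where $\varphi_x$ is padded with zeros. The least such $N$ is $\operatorname{st}(D)$, which is $\infty$ if there is none.

The *consistency problem* asks whether $\operatorname{st}(D)=n$. It belongs to $\exists\mathbb R$, because one can introduce unknowns for the matrices and for the vector reached on each prefix, and all conditions are then at most quadratic.

We repeatedly use the standard fact that two families in $\mathbb C^N$ with the same Gram matrix differ by a unitary matrix.

**Proposition 1.** *We have $\operatorname{st}(D)<\infty$ if and only if there is a positive semidefinite matrix $G$, indexed by the prefixes of the words of $D$, such that $G_{x,y}=\langle\varphi_x|\varphi_y\rangle$ for words of $D$, and $G_{x\sigma,y\sigma}=G_{x,y}$ whenever both sides are defined. In that case $\operatorname{st}(D)\le\max(n,\operatorname{rank}G)$.*

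*Proof.* A consistent automaton gives $G$ as the Gram matrix of the vectors $U(x)\psi_0$. Conversely, write $G$ as the Gram matrix of vectors $u_x$ in dimension $\max(n,\operatorname{rank}G)$. After a unitary change of basis, $u_x=\varphi_x$ on $D$. The second condition gives a unitary $U(\sigma)$ taking each $u_x$ to $u_{x\sigma}$. ∎

If the words of $D$ are closed under prefixes, then $G$ has no unknown entries and consistency is easy. This is the situation produced by the algorithm of [15].

### 2.3. One-letter samples and moments

A *measure* means a finitely supported positive measure on $\mathbb T$. Its moments are $c_t(\mu)=\int\zeta^{-t}\,d\mu(\zeta)$. It *represents* the sample $\{(a^t,\varphi_t):t\in T\}$ if $c_{t-s}(\mu)=\langle\varphi_s|\varphi_t\rangle$ for all $s,t\in T$.

**Proposition 2.** *Let $D$ be a one-letter sample of dimension $n$.*

1. *For $N\ge n$, we have $\operatorname{st}(D)\le N$ if and only if a measure with at most $N$ atoms represents $D$.*
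2. *If $\operatorname{st}(D)<\infty$, then $\operatorname{st}(D)\le n^2$.*

*Proof.* (1) Given the spectral decomposition $U(a)=\sum_\zeta\bar\zeta\,\Pi_\zeta$, place mass $\|\Pi_\zeta\psi_0\|^2$ at $\zeta$. Then $c_t=\langle\psi_0|U(a)^t|\psi_0\rangle$. Conversely, apply Proposition 1 to the matrix $(c_{t-s}(\mu))$, whose rank is at most the number of atoms.

(2) This is Carathéodory's argument. Take a representing measure with the fewest atoms. The Gram matrix of the $\varphi_t$ equals $\sum_\zeta\mu(\zeta)u_\zeta u_\zeta^\dagger$, where $u_\zeta=(\zeta^t)_{t\in T}$. Each $u_\zeta$ lies in the range of this matrix, which has dimension at most $n$. So the matrices $u_\zeta u_\zeta^\dagger$ lie in a real space of dimension at most $n^2$. If there were more than $n^2$ atoms, we could move the masses along a linear dependence until one vanished. ∎

Hence, for one letter, deciding whether $\operatorname{st}(D)\le n^2$ is a semidefinite feasibility problem. By Ramana's duality [16], such problems and their complements lie in $\exists\mathbb R$. They are therefore not $\exists\mathbb R$-hard unless $\exists\mathbb R$ is closed under complement.

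## 3. Fitting MO-1QFA with one letter

For a function $f$ on $\mathbb T$, let $[z^t]f$ be its $t$-th Fourier coefficient. For a Laurent polynomial $f=\sum f_tz^t$, put $f^*=\sum\bar f_tz^{-t}$. Intervals in this section consist of integers.

We first describe the idea. The sample makes the moments vanish up to nearly time $2\ell$, except in two short windows, near $0$ and near $\ell$. Read these windows as polynomials $A$ and $P$. An automaton with substantially fewer than $2\ell$ states is then forced to satisfy
$$A^2=PP^*.$$
Suitable prescribed coefficients turn this identity into $A=(z^v+X)(z^v+X)^*$ for a polynomial $X$. The unknowns of **Phases** are coefficients of $X$, placed at times that the sample does not reveal. The equations are coefficients of $XX^*$, placed at times that it does reveal.

A sample reveals the moment at every difference of two observation times, so these times must be chosen with care. Below, $v_0$ is a sufficiently large constant.

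---

**Algorithm 1.** From an instance $\Lambda$ of **Phases** to a one-letter sample.

1. Put $M=2m$. Append $m$ zero columns to $\Lambda$, and add $m$ rows expressing $\xi_j-\xi_{m+j}=0$. From now on $\Lambda$ denotes the resulting $r\times M$ matrix.
2. For $1\le j\le M$ and $1\le e\le r$, put
$$p_j=j+2Mj^2,\quad g=3M^3,\quad q_e=2ge,\quad d=(2r+1)g,$$
$$v=\max(5d,v_0),\quad \delta=1/v,\quad C(z)=\delta\sum_{e,j}\lambda_{ej}z^{q_e+p_j}.$$
3. Put $k=(v+1)^3+1$, $\ell=k^2+1$, $w=200v^2k$, $L=2\ell-w$ and $n=\ell+2v$.
4. Call $q_1,\dots,q_r$ and $\tau_j=p_{m+j}-p_j$ $(j\le m)$ the *test times*. Let the set $E$ of *hidden times* consist of:
   - the elements of $[1,d]$ other than the test times;
   - the numbers $v-p_j$ for $j\le M$;
   - the intervals $\ell+[0,2d]$ and $\ell+v+[0,d]$.
5. For $t\in[0,2\ell)\setminus E$, define rational numbers $\gamma_t$ by
$$\gamma_0=1+\delta^2\Big(M+\sum_{e,j}\lambda_{ej}^2\Big),\qquad\gamma_{\ell+2v}=1,$$
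$$\gamma_{q_e}=[z^{q_e}]CC^*,\qquad\gamma_{\tau_j}=[z^{\tau_j}]CC^*+\delta^2,$$
$$\gamma_{v-i}=[z^i]C\quad\text{for } i\in[0,d]\setminus\{p_1,\dots,p_M\},$$
and $\gamma_t=0$ in all other cases.
6. Compute the set $T$ of Proposition 3 and the matrix $G=(\gamma_{|t-s|}/\gamma_0)_{s,t\in T}$.
7. If $G$ is not positive semidefinite, return $\{(\varepsilon,e_1),(a,e_1),(aa,e_2)\}$, which has no consistent automaton. Otherwise find vectors $\varphi_t\in\mathbb Q^n$ with Gram matrix $G$, and return $\{(a^t,\varphi_t):t\in T\}$.

---

Note that $E\subseteq[1,v]\cup[\ell,\ell+2v)$, so $|E|\le3v$. Also $\ell=\Theta(v^6)$ and $w=\Theta(v^5)$.

We begin with the observation times. The construction starts from two coprime progressions, as in [21], and then repairs them.

**Proposition 3.** *In time polynomial in $v$ one can find $T\subseteq[0,2\ell)$, with $0\in T$ and $|T|\le16vk$, such that $T-T$ is disjoint from $E$ and contains $[0,L]\setminus E$.*

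*Proof.* Let $T_1=\{i(v+1):0\le i<k\}$, and let $T_2$ consist of the $2k+1$ multiples of $k$ in $[0,2\ell)$. Positive differences within $T_1$ lie strictly between $v$ and $\ell$, so they avoid $E$. Differences within $T_2$ also avoid $E$, since $\ell\equiv1\pmod k$ and $2v<k$.

The set $T_1$ is a complete residue system modulo $k$. So each integer has at most one representation $t_2-t_1$ with $t_i\in T_i$. Each element of $[0,L]$ has one, because $\max T_1<w$.

Delete from $T_2$ every element used to represent a member of $E\cup(-E)$, and let $T$ be the union of $T_1$ with what remains. Now $T-T$ avoids $E$. At most $6v$ elements were deleted, so at most $6vk$ elements of $[0,L]$ are missing from $T-T$.

For each missing $t\notin E$ in turn, add $s$ and $s+t$ to $T$. Here $s\in[0,w)$ is chosen so that neither number lies in $(T+E)\cup(T-E)$. Throughout, $|T|\le3k+1+12vk\le16vk$. Hence at most $4|T||E|\le192v^2k<w$ values of $s$ are excluded, and a choice always exists. ∎

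Call $\xi\in\mathbb C^M$ a *solution* if $\Lambda\xi=0$ and $\xi_{m+j}\bar\xi_j=1$ for all $j\le m$. By Step 1, these are exactly the solutions of the original instance, written twice. For any $\xi\in\mathbb C^M$, put
$$X_\xi=C+\delta\sum_j\xi_jz^{p_j}.$$
Since $1\le p_j\le g$, all the exponents $p_j$ and $q_e+p_j$ are distinct and at most $d$.

**Proposition 4.** *A vector $\xi$ is a solution if and only if $[z^t]X_\xi X_\xi^*=\gamma_t$ at every test time $t$.*

*Proof.* Put $\Xi=X_\xi-C$, so that
$$X_\xi X_\xi^*-CC^*=C\Xi^*+\Xi\Xi^*+C^*\Xi.$$
The exponents of these three terms are, respectively, greater than $g$, strictly between $-g$ and $g$, and less than $-g$.

An exponent $q_{e'}+p_j-p_{j'}$ equals $q_e$ only if $e'=e$ and $j=j'$. So the coefficient at $q_e$ is $\delta^2\sum_j\lambda_{ej}\bar\xi_j$.

Suppose $p_i-p_{i'}=\tau_j$. Reduction modulo $2M$ gives $i-i'=m$, and then $i+i'=m+2j$. So the coefficient at $\tau_j$ is $\delta^2\xi_{m+j}\bar\xi_j$. Comparison with Step 5 proves the claim. ∎

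Next we turn a solution into a measure with few atoms. The auxiliary measure $\nu$ in the proof is a Clark measure [5], and we derive the property that we need.

**Proposition 5.** *If a solution exists, then some measure with $n$ atoms has $c_t=\gamma_t$ for all $t\in[0,2\ell)\setminus E$.*

*Proof.* Let $\xi$ be a solution, $X=X_\xi$ and $F=z^v+X$. On $\mathbb T$ we have $|X|\le(d+1)\delta<1$. By Rouché's theorem, all $v$ zeros $\alpha$ of $F$ lie in the open unit disc. Put
$$B=z^\ell\frac{F}{F^*}=z^{\ell+v}\prod_\alpha\frac{z-\alpha}{1-\bar\alpha z}.$$
This rational function has degree $n$ and a pole at infinity. It winds $\mathbb T$ around itself $n$ times, and on $\mathbb T$,
$$\frac{\zeta B'(\zeta)}{B(\zeta)}=\ell+v+\sum_\alpha\frac{1-|\alpha|^2}{|\zeta-\alpha|^2}>0.$$
So $B=1$ has exactly $n$ roots, all simple and all on $\mathbb T$. Partial fractions give
$$\frac1{1-B(z)}=\sum_{B(\zeta)=1}\frac{\nu(\zeta)}{1-z/\zeta},\qquad\nu(\zeta)=\frac1{\zeta B'(\zeta)}>0.$$
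Thus $c_t(\nu)=\sum_{j\ge0}[z^t]B^j$ for $t\ge0$. For $j\ge0$, the function $B^j$ has only frequencies at least $j(\ell+v)$, and $B^{-j}$ is its conjugate on $\mathbb T$. Hence
$$c_t(\nu)=\sum_{j\in\mathbb Z}[z^t]B^j\qquad\text{for every }t\in\mathbb Z,$$
with finitely many nonzero terms.

Let $A=FF^*$, which is positive on $\mathbb T$, and let $\mu=A\nu$. Then $c_t(\mu)=\sum_j[z^t]AB^j$. For $j\ge1$ we have $AB^j=z^\ell F^2B^{j-1}$, whose frequencies are at least $j\ell$. By conjugation, those of $AB^{-j}$ are at most $-j\ell$. So only $j=0,1$ contribute when $0\le t<2\ell$, and
$$c_t(\mu)=[z^t]\Big(1+XX^*+z^vX^*+z^\ell\big(X^2+2z^vX+z^{2v}\big)\Big).\tag{1}$$
At $t=0$ this equals $\gamma_0$, because all $|\xi_j|=1$. At the test times it equals $\gamma_t$ by Proposition 4. At every other time outside $E$ it equals $\gamma_t$ directly by Steps 4 and 5. ∎

The converse is the central step. Put $W=L-\ell-2v=\ell-w-2v$.

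**Proposition 6.** *Suppose that a measure with fewer than $2W$ atoms has $c_t=\gamma_t$ for all $t\in[0,L]\setminus E$. Then $\xi_j=\bar c_{v-p_j}/\delta$ defines a solution.*

*Proof.* Put $A=\sum_{|t|\le v}c_tz^t$ and $P=\sum_{t=0}^{2v}c_{\ell+t}z^t$. The prescribed zeros give
$$c_t=[z^t]\Gamma\quad\text{for }|t|\le L,\qquad\text{where }\Gamma=A+z^\ell P+z^{-\ell}P^*.$$

(I) *We show that $A^2=PP^*$.* By counting dimensions, there are polynomials $f,h$ of degree less than $W$, not both zero, such that $f+z^\ell h$ vanishes at every atom. Integrating against $\zeta^{-t}$ gives
$$\sum_if_ic_{t-i}+\sum_ih_ic_{t-\ell-i}=0\qquad\text{for all }t.$$
Let $I=[-2v,W+2v]$. For $t\in I\cup(\ell+I)$, all moment indices in this equation lie in $[-L,L]$. So, for these $t$, the coefficient of $z^t$ vanishes in
$$(f+z^\ell h)\Gamma=z^{-\ell}(P^*f)+(Af+P^*h)+z^\ell(Pf+Ah)+z^{2\ell}(Ph).$$
Each of the four expressions in parentheses on the right is supported in $I$. Since $W+4v<\ell$, the four summands have disjoint supports. Therefore
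$$Af+P^*h=0,\qquad Pf+Ah=0.$$
The Laurent polynomials form an integral domain and $(f,h)\ne(0,0)$. So the determinant $A^2-PP^*$ is zero.

(II) *We solve this identity.* Let $X=X_\xi$. The prescribed moments show that
$$A=z^vX^*+A_0+z^{-v}X,\qquad P=z^{2v}+z^vP_1+P_0,$$
where $A_0=A_0^*$, $P_1$ and $P_0$ are supported in $[-d,d]$, $[0,d]$ and $[0,2d]$, respectively.

Expand $PP^*=A^2$ in powers of $z^v$. Every cofactor is supported in $[-2d,2d]$, and $v>4d$, so corresponding cofactors are equal. With $\rho=XX^*$, those of $z^{-2v}$, $z^{-v}$ and $1$ give
$$P_0=X^2,\qquad P_1+X^2P_1^*=2A_0X,\qquad(1-\rho)^2+P_1P_1^*=A_0^2.\tag{2}$$

We have $\rho\ne1$. Otherwise $X$ would be a monomial with a coefficient of modulus $1$, whereas $X$ has a coefficient $\pm\delta$ coming from $C$.

Apply $*$ to the second equation of (2), multiply by $X^2$, and subtract the result from that equation. This gives $(1-\rho^2)P_1=2A_0X(1-\rho)$, and hence
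$$(1+\rho)P_1=2A_0X.$$
Multiplying the third equation of (2) by $(1+\rho)^2$ now gives
$$(1-\rho)^2(1+\rho)^2=A_0^2\big((1+\rho)^2-4\rho\big)=A_0^2(1-\rho)^2.$$
Thus $A_0=\pm(1+\rho)$. Both $A_0$ and $1+\rho$ have positive constant terms, so $A_0=1+XX^*$.

At each test time $t$ we therefore have $[z^t]XX^*=c_t=\gamma_t$, and Proposition 4 applies. ∎

It remains to analyse the cost of Algorithm 1.

**Proposition 7.** *For sufficiently large $v_0$, Step 7 can be carried out, and Algorithm 1 runs in polynomial time.*

*Proof.* The number $v$ is polynomial in the input size, and all words have length $O(v^6)$. The matrix $G$ has order $O(v^4)$ and entries of $O(\log v)$ bits. Symmetric Gaussian elimination decides whether it is positive semidefinite. If it is, elimination gives $G=\sum_i\pi_iu_iu_i^{\mathsf T}$ with at most $|T|$ terms, where $\pi_i>0$ and all data are rational with polynomially many bits.

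Subtracting the largest possible square from a positive integer $y$ leaves at most $2\sqrt y$. Repeating this writes a $\beta$-bit integer as a sum of $O(\log\beta)$ squares. Since $y/y'=yy'/y'^2$, each $\pi_i$ is a sum of $O(\log v)$ rational squares. So $G$ is the Gram matrix of rational vectors of dimension $O(v^4\log v)$. This is at most $n=\Theta(v^6)$, and we pad with zeros. The vectors have norm $1$ because $G$ has unit diagonal. ∎

**Theorem 2.** *The consistency problem for MO-1QFA is $\exists\mathbb R$-complete over a one-letter alphabet. For every fixed $1\le\kappa<2$, it is $\exists\mathbb R$-hard to distinguish one-letter samples of dimension $n$ with $\operatorname{st}(D)=n$ from those with $\operatorname{st}(D)>\kappa n$.*

*Proof.* Since $2W/n\to2$ as $v\to\infty$, we can choose $v_0$ so that $2W>\kappa n$.

Suppose that a solution exists, and take $\mu$ from Proposition 5. As $T-T$ avoids $E$, the matrix $G$ is a moment matrix of $\mu/\gamma_0$. So $G$ is positive semidefinite, $\mu/\gamma_0$ represents the output, and $\operatorname{st}(D)=n$ by Proposition 2.

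Conversely, suppose that $\operatorname{st}(D)<2W$. Then $D$ has Gram matrix $G$ and is represented by a measure $\mu$ with fewer than $2W$ atoms. As $T-T$ contains $[0,L]\setminus E$, Proposition 6 applies to $\gamma_0\mu$ and gives a solution. ∎

The construction has two further consequences.

**Theorem 3.**

1. *Given $n$ and rational values for some diagonals of a Hermitian Toeplitz matrix, it is $\exists\mathbb R$-complete to decide whether a positive semidefinite Toeplitz completion of rank at most $n$ exists. Approximating the least rank within any constant factor below $2$ is $\exists\mathbb R$-hard.*
2. *For every algebraic number $\alpha>0$ there is a rational one-letter sample with $\operatorname{st}(D)=n$ such that, in every consistent $n$-state MO-1QFA, the entries of $U(a)$ and their conjugates generate a field containing $\alpha$.*

*Proof.* (1) For membership, guess a factorization $VV^\dagger$. By the Carathéodory–Fejér theorem [8], a Hermitian Toeplitz matrix is positive semidefinite of rank at most $N$ exactly when it is the moment matrix of a measure with at most $N$ atoms. Take a matrix of order $L+1$, prescribe $\gamma_t$ for $t\in[0,L]\setminus E$, and apply Propositions 5 and 6.

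(2) Tyszka [19] proved that any two points of the plane at algebraic distance lie in a finite set $S$ such that every map $S\to\mathbb R^2$ preserving unit distances preserves the distance between them. Take the distance $\sqrt\alpha$, and apply Algorithm 1 to the instance given by the unit-distance graph of $S$. The two points are joined by a path, since otherwise one component could be translated. So every solution satisfies $\alpha=|\sum\pm\xi_j|^2$, with the sum taken along this path. By Proposition 6, the numbers
$$\bar\xi_j=(\gamma_0/\delta)\,\langle\varphi_0|U(a)^{v-p_j}|\varphi_0\rangle$$
define a solution, and they lie in the stated field. ∎

**Example 1.** The mechanism of Proposition 5 is already visible for $F=z+x$, with $|x|<1$ and $\ell\ge3$. The $\ell+2$ atoms are the roots of $z^{\ell+1}(z+x)=1+\bar xz$. Formula (1) gives
$$c_0=1+|x|^2,\quad c_1=\bar x,\quad c_\ell=x^2,\quad c_{\ell+1}=2x,\quad c_{\ell+2}=1,$$
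and all other moments with $0\le t<2\ell$ vanish. Thus the automaton displays $\bar x$ after one step and $x^2$ after $\ell$ steps.

**Remark 1.** The order $n^2$ in Proposition 2 is optimal. Label the $n=2k$ times $0,1,\dots,k-1,k,2k,\dots,k^2$ with orthonormal vectors. Their differences cover $[0,k^2]$, so the first $k^2+1$ states of any consistent run are orthonormal. A cyclic permutation attains this number, and $\operatorname{st}(D)=n^2/4+1$.

**Remark 2.** The consistency problem for one-letter MM-1QFA is also $\exists\mathbb R$-complete. Here the AD oracle of [15] projects onto the non-halting states before each step. Membership follows as before. For hardness, declare the $n$ sample coordinates non-halting, and add one accepting and one rejecting state. The last sample vector has norm $1$, so every projection along a consistent run acts trivially. A consistent MM-1QFA therefore gives a consistent MO-1QFA with $n+2<2W$ states. In the other direction, extend $U(a)$ by the identity.

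## 4. Fitting MO-1QFA with two letters

In this section we show that, with a second letter, no polynomial number of extra states removes the hardness.

We first use a larger alphabet, in which some letters are intended to act as unknown scalar phases. The sample forces an automaton with at most $K$ states to have a common eigenvector for these letters, and its eigenvalues solve **Phases**. Obtaining commutativity from a rank bound is in the spirit of flat extensions [6]. Coding into two letters multiplies the dimension by the size of the alphabet, so this size must not depend on $K$. We achieve this with long words, whose exponents are powers reduced modulo a prime, as in Klivans and Spielman [10].

Let $\Lambda$ be an $r\times m$ instance, let $M=2m$, and let $K\ge2$. Choose a prime $p$ with $MK^2<p\le2MK^2$, and put $R=2Mp$. Consider the following equations in $\eta_1,\dots,\eta_M,\omega_1,\dots,\omega_M\in\mathbb T$:
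$$\sum_j\lambda_{ej}(\eta_j-\eta_j^{-1})=0,\qquad\sum_j\lambda_{ej}(\eta_{m+j}-\eta_{m+j}^{-1})=0\qquad(e\le r),\tag{3}$$
$$R^2(\eta_j-\eta_j^{-1})^2+R^2(\eta_{m+j}-\eta_{m+j}^{-1})^2+4=0\qquad(j\le m),\tag{4}$$
$$R^2(\eta_j-2+\eta_j^{-1})=\omega_j-2+\omega_j^{-1}\qquad(j\le M).\tag{5}$$

Equations (3) and (4) say that $\xi_j=R(\operatorname{Im}\eta_j+\mathrm i\operatorname{Im}\eta_{m+j})$ solves **Phases**. Equation (5) says that $R|\eta_j-1|=|\omega_j-1|$, so it is solvable for $\omega_j$ exactly when $|\eta_j-1|\le2/R$. Every real $y$ with $|y|\le1$ equals $R\operatorname{Im}\eta$ for such an $\eta$, namely $\eta=e^{\mathrm i\arcsin(y/R)}$. Hence (3)–(5) are solvable exactly when the instance is.

Clear negative exponents by multiplying each equation by a monomial in its own variables. Regard the unknowns as letters, called *phase letters*. With $d=2m+6$, each equation then reads $f=\sum_{j=1}^df_jx_j=0$, where the $f_j$ are integers and the $x_j$ are words. Unused terms have coefficient zero.

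Write $|x\rangle=U(x)\psi_0$. A sample can express three kinds of requirement.

- To *name* a rational unit vector $\varphi$, take a new letter $\sigma$ and the pair $(\sigma,\varphi)$.
- To require $|x\rangle=|y\rangle$, take a new letter $\sigma$ and the pairs $(x\sigma,e_1)$ and $(y\sigma,e_1)$.
- To require $\langle x|y\rangle=\langle x'|y'\rangle$, take a new letter $\sigma$ and require $|x\sigma\rangle=|x'\rangle$ and $|y\sigma\rangle=|y'\rangle$.

Each requirement holds in every consistent automaton, whatever its number of states. Conversely, when a requirement holds, its new letters can be given unitary matrices satisfying the new pairs, without adding states. The value $0$ is available as $\langle e_1|e_2\rangle$.

---

**Algorithm 2.** From $\Lambda$ and $K$ to a two-letter sample.

1. Start in dimension $d+2$ with the pair $(\varepsilon,e_1)$, and name $e_1,\dots,e_{d+2}$.
2. For each equation $f$, put $S=\sum_jf_j^2$ and name the unit vectors
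$$\alpha=\frac{(2,\dots,2,\,1-d,\,0)}{1+d},\qquad\beta=\frac{(2f_1,\dots,2f_d,\,0,\,1-S)}{1+S}.$$
For each $k\le d$, take a new letter $\Delta$ and require
$$\langle e_i|U(\Delta)|e_j\rangle=0\quad(i\ne j),\qquad\langle e_j|U(\Delta)|e_j\rangle=\langle x_k|x_j\rangle\quad(j\le d),\qquad\langle\alpha|U(\Delta)|\beta\rangle=0.$$
3. For $0\le s<p$, let $u_j(s)\in\{0,\dots,p-1\}$ be the residue of $s^{j-1}$ modulo $p$, with $u_1(s)=1$. Put $h_{l,s}=\eta_1^{u_1(s)}\cdots\eta_{l-1}^{u_{l-1}(s)}$. For all $0\le t,t'<K$, list the pairs of words
$$\big(\eta_j^t\omega_j^{t'},\ \omega_j^{t'}\eta_j^t\big)\qquad(j\le M),\tag{6}$$
$$\big(h_{l,s}^t\eta_l^{t'}\eta_j,\ h_{l,s}^t\eta_j\eta_l^{t'}\big)\qquad(j<l\le M,\ 0\le s<p).\tag{7}$$
4. Take one new letter $\tilde\sigma$ for each phase letter $\sigma$. For each listed pair $(x,y)$, add $(x\tilde x,e_1)$ and $(y\tilde x,e_1)$ to the sample, where $\tilde x$ is obtained by putting a tilde on each letter of $x$.
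5. Enumerate all letters as $\sigma_0,\dots,\sigma_{q-1}$. Replace $\sigma_j$ by $b^jab^{q-j}$ in every word, pad the vectors to dimension $n=q(d+2)$, and return the sample.

---

Step 4 forces $|x\rangle=|y\rangle$ for every listed pair, and it uses only $2M$ new letters in total.

**Proposition 8.** *If an MO-1QFA with at most $K$ states is consistent with the sample obtained after Step 4, then (3)–(5) are solvable.*

*Proof.* Step 2 gives $\sum_jf_j\langle x_k|x_j\rangle=0$ for every $k$. Multiplying by $f_k$ and summing over $k$, we obtain
$$\sum_jf_j|x_j\rangle=0\qquad\text{for each equation }f.\tag{8}$$
Put $Y_j=U(\eta_j)$ and $Z_j=U(\omega_j)$. In dimension at most $K$, every spectral projector of a unitary matrix is a polynomial of degree less than $K$ in that matrix.

(I) *The relevant eigenvalues have small angles.* Fix $j$, and let $\Pi_\eta$ and $\Pi'_\omega$ be the spectral projectors of $Y_j$ and $Z_j$. By (6), $\Pi_\eta\Pi'_\omega\psi_0=\Pi'_\omega\Pi_\eta\psi_0$. The nonzero vectors of this form are therefore pairwise orthogonal common eigenvectors of $Y_j$ and $Z_j$, and they sum to $\psi_0$. By (8), each of their eigenvalue pairs satisfies (5). So $\Pi_\eta\psi_0\ne0$ implies $|\eta-1|\le2/R$, and hence $\eta=e^{\mathrm i\theta}$ with $|\theta|\le\pi/R$.

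(II) *For each $l\le M$, the vector $\psi_0$ is a sum of common eigenvectors of $Y_1,\dots,Y_l$.* This is clear for $l=1$. Assume it for $l-1$. Grouping equal eigenvalue tuples, write $\psi_0=\sum_\theta\psi_\theta$, where $\psi_\theta\ne0$ and $Y_j\psi_\theta=e^{\mathrm i\theta_j}\psi_\theta$ for $j<l$.

The summands are pairwise orthogonal. So there are at most $K$ of them, and none is orthogonal to $\psi_0$. By (I), we may take all $|\theta_j|\le\pi/R$.

Any $l-1$ of the vectors $u(s)=(u_1(s),\dots,u_{l-1}(s))$, for distinct $s$, are linearly independent over $\mathbb R$. Indeed, their determinant reduces modulo $p$ to a nonzero Vandermonde determinant. So for $\theta\ne\theta'$, fewer than $M$ values of $s$ satisfy $u(s)\cdot\theta=u(s)\cdot\theta'$. Since $p>MK^2$, some $s$ makes all the numbers $u(s)\cdot\theta$ distinct.

These numbers have absolute value at most $Mp\pi/R=\pi/2$. Hence $H=U(h_{l,s})$ has distinct eigenvalues $e^{\mathrm iu(s)\cdot\theta}$ on the vectors $\psi_\theta$. By interpolation, each $\psi_\theta$ is a linear combination of the vectors $H^t\psi_0$ with $t<K$.

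By (7), $Y_jY_l^{t'}H^t\psi_0=Y_l^{t'}Y_jH^t\psi_0$. So every spectral projector $\Pi$ of $Y_l$ satisfies
$$Y_j\Pi\psi_\theta=\Pi Y_j\psi_\theta=e^{\mathrm i\theta_j}\Pi\psi_\theta\qquad(j<l).$$
The nonzero vectors $\Pi\psi_\theta$ give the required decomposition for $l$.

(III) Take $l=M$, group equal eigenvalue tuples, and substitute the decomposition into (8). By orthogonality, each tuple satisfies (3) and (4). By (I), it extends to a solution of (5). ∎

**Theorem 4.** *Let $D$ be the output of Algorithm 2. If the instance is solvable, then $\operatorname{st}(D)=n$. Otherwise $\operatorname{st}(D)>K$.*

*Proof.* Given a solution of (3)–(5), let each phase letter act on $\mathbb C^{d+2}$ as multiplication by its value, and let its tilde letter act as the inverse. The two words in each listed pair are rearrangements of each other, so Step 4 is satisfied.

In Step 2, let $U(\Delta)$ be diagonal, with the unimodular entries $\langle x_k|x_1\rangle,\dots,\langle x_k|x_d\rangle,1,1$. All requirements then hold, the last one because $f=0$. So the remaining letters can be given suitable matrices.

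On $\mathbb C^q\otimes\mathbb C^{d+2}$, let $U(b)$ shift the first factor cyclically, and put $U(a)=\sum_j|j\rangle\langle j|\otimes U(\sigma_j)$. The word $b^jab^{q-j}$ acts as $U(\sigma_j)$ on the first $d+2$ coordinates. Hence $\operatorname{st}(D)=n$.

Conversely, suppose that $\operatorname{st}(D)\le K$. Putting $U(\sigma_j)=U(b^jab^{q-j})$ gives an automaton to which Proposition 8 applies. ∎

**Proposition 9.** *Algorithm 2 runs in time polynomial in $K$ and the size of $\Lambda$, and $n$ does not depend on $K$. Consequently, for every fixed integer $C\ge1$, it is $\exists\mathbb R$-hard to distinguish two-letter samples of dimension $n$ with $\operatorname{st}(D)=n$ from those with $\operatorname{st}(D)>n^C$.*

*Proof.* There are $O(r+m)$ equations, and each uses $O(d^3)$ letters. So $q$ and $n$ are polynomial in the size of $\Lambda$ and independent of $K$. Step 3 lists $O(M^2pK^2)$ words, each of length $O(MpK)$. The rational entries have $O(\log(mK))$ bits. For the last claim, compute $n$ first, put $K=n^C$, and apply Theorem 4. ∎

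## 5. Concluding remarks

The efficiency of learning with the AD oracle depends on the learner's freedom to choose the words. If the words are closed under prefixes, fitting an MO-1QFA is linear algebra. If they are not, it is $\exists\mathbb R$-complete for a single unitary matrix, and rational data can force algebraic amplitudes of arbitrarily high degree. Extra states separate the alphabets. For one letter, $n^2$ states reduce the problem to semidefinite programming, while for two letters it stays $\exists\mathbb R$-hard with any polynomial number of states.

Three questions remain open.

1. We have not determined the complexity of the one-letter problem between $2n$ and $n^2$ states. Our construction uses two windows of moments, and a larger gap seems to require more.
2. Our samples are exact. Is the one-letter problem still NP-hard when an inverse-polynomial error is allowed?
3. Our samples are real, but the automata may have complex entries. Does Theorem 2 also hold for one real orthogonal matrix, or for one stochastic matrix with Tzeng's state-distribution data?
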